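# Limits of monotone accuracy in data-driven satisficing ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang (2018) ranks random outcomes by a satisficing measure estimated from data, and expects the probability of a good ranking to grow with the sample size. We show that no algorithm can guarantee this. For independent bounded outcomes and every nondegenerate version of the model with a finite loss function, no ranking rule with a bounded sample size improves uniformly on another one, however much more data it uses. This holds even among smooth densities close to a given one whose satisficing value lies strictly between 0 and 1.

We then determine the price of approximate monotonicity for two outcomes under Conditional value-at-risk, when the expected loss above the target is bounded away from zero. Suppose that accuracy, starting from a coin toss, may never fall more than $\epsilon$ below an earlier value. For small $c$ and $\epsilon$, resolving a gap $c$ then takes $\Theta(c^{-2}\log(1/\epsilon))$ observations. If each outcome must receive a single index that is monotone in its data, it takes $\Theta(c^{-2}\epsilon^{-1})$ observations.

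*Keywords:* Satisficing measure; Ranking; Sample average approximation; Monotone learning; Admissibility; Lower bounds

## 1 Introduction

Hazards are often ranked from measurements that accumulate over time, and the user of a ranking expects a later report to be at least as reliable as an earlier one. The satisficing measures of Brown and Sim (2009) suit this task because they express performance against a target as one number. Huang (2018) builds such a measure from the optimized certainty equivalent of Ben-Tal and Teboulle (2007). He estimates it for each outcome by sample average approximation (SAA) or stochastic approximation, and sorts the estimates. A ranking is judged by the probability that it has at most $e$ inversions, and in his Definition 5.1 he anticipates that this probability increases as data arrive. We ask how far his guarantees can be strengthened in this direction by any algorithm.

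Existing estimation results do not answer this question. In the Conditional value-at-risk (CVaR) case, the measure is one minus the buffered probability of exceedance, whose SAA asymptotics are studied by Mafusalov et al. (2018). Bartl and Tangpi (2020) give finite-sample bounds for plug-in estimates of optimized certainty equivalents. These bounds improve with the sample size, but the accuracy on a given instance need not.

In ranking and selection, Peng et al. (2015) observe that further samples can lower the probability of correct selection. In classification, such behavior can be repaired. Answering a question of Devroye et al. (1996), Pestov (2022) constructs a consistent rule whose error is monotone for every distribution. Bousquet et al. (2022) make an arbitrary classifier monotone at a small cost. We show that satisficing ranking admits no such repair.

The closest negative results concern unbiased tests. Lehmann (1952) uses analyticity to exclude them for hypotheses with a corner. Hirano and Porter (2012) exclude locally unbiased estimation of nondifferentiable functionals. McCormack (2025) shows that, in multinomial models, an unbiased test exists exactly when a polynomial separates the hypotheses. We take from this literature the idea of examining a rule at ties. Our first theorem needs no corner: it holds where the measure is differentiable, and it compares any two rules. Our other theorems quantify the obstruction, in the spirit of the price of bias reduction of Doss and Sethuraman (1989).

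There are three contributions. All concern independent bounded outcomes and rules with bounded sample sizes.

1. For any number of outcomes and every nondegenerate version of Huang's model with a finite loss function, a rule that is more accurate than another on one instance is less accurate on another instance (Theorem 4.2).
2. For two outcomes under CVaR, with expected excess loss bounded away from zero, limiting drops in accuracy to $\epsilon$ multiplies the usual sample size $c^{-2}$ by $\Theta(\log(1/\epsilon))$. Every estimator with uniform mean squared error $O(1/N)$ suffers drops that do not vanish as $N$ grows (Theorem 5.1 and Corollary 5.2).
3. In the same setting, the factor is $\Theta(1/\epsilon)$ for algorithms that, like SAA, sort by an index that is monotone in the data (Theorem 5.3).

Sections 2 and 3 give the preliminaries and the model. Section 4 compares two batch rules, and Section 5 follows accuracy as data accumulate. Section 6 evaluates an example and Section 7 concludes. The longer proofs are in the appendices.

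## 2 Preliminaries

### 2.1 Satisficing measure

Let $X\in[-1,1]$ be a loss minus its target, and let $\mathcal P$ be the set of laws on $[-1,1]$. Write $\ell=\phi^*$ for the conjugate of the divergence function. Huang's measure is
$$
\mu(P)=\sup\Big\{1-\alpha:\ \alpha\in(0,1],\ \inf_{\eta\in\mathbb R}\big[\eta+\alpha^{-1}\mathbb E_P\,\ell(X-\eta)\big]\le 0\Big\},
$$
with $\sup\emptyset=0$. Larger values are better. CVaR corresponds to $\ell(s)=s_+$.

**Assumption 2.1.** The function $\ell$ is finite and convex, $\ell(s)\ge s$ for all $s$, and $\ell(s)=0$ for $s\le0$.

Among finite conjugates, this excludes only a degenerate case. Every conjugate in Huang's class is convex and nondecreasing, with $\ell(0)=0$ and $\ell(s)\ge s$. If $\ell(s_0)<0$ for some $s_0$, as for $\ell(s)=e^s-1$, then $\eta=1-s_0$ satisfies the constraint for all small $\alpha$. In that case $\mu\equiv1$ and there is nothing to rank. We impose Assumption 2.1 throughout. It implies that the right derivative $\ell'$ is $0$ on $(-\infty,0)$ and at least $1$ on $[0,\infty)$.

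**Lemma 2.2.** If $P(X>0)=0$, then $\mu(P)=1$. Otherwise
$$
1-\mu(P)=\min\Big\{1,\ \min_{0<t\le1}g_t(P)\Big\},\qquad g_t(P):=\frac{\mathbb E_P\,\ell(X+t)}{t}. \tag{1}
$$

*Proof.* In the first case take $\eta=0$. In the second, for $\alpha<1$, the constraint says that $\mathbb E\ell(X+t)-\alpha t$ has a nonpositive infimum over $t$. This function is bounded away from zero on $t\le0$ and increasing on $t\ge1$. Hence the constraint holds exactly when $g_t(P)\le\alpha$ for some $t\in(0,1]$. The minimum is attained because $g_t\to\infty$ as $t\downarrow0$. ∎

### 2.2 Sample average approximation

For CVaR, call $P$ *regular* if $\mathbb E_PX_+\ge1/10$. Then $g_t(P)>1$ for $t<1/10$, so (1) may be restricted to $t\in[1/10,1]$. Let $\hat\mu$ be this restricted formula evaluated at the empirical law of $n$ observations. It is nonincreasing in each observation.

For these $t$, the function $(x+t)_+/t$ is monotone in $x$ with values in $[0,11]$. Thus $|\hat\mu-\mu(P)|\le11\|\hat F-F\|_\infty$, where $\hat F$ and $F$ are the empirical and true distribution functions. The inequality $\mathbb P(\|\hat F-F\|_\infty>x)\le2e^{-2nx^2}$ of Massart (1990) gives
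$$
\mathbb P\big(|\hat\mu-\mu(P)|>x\big)\le2e^{-2nx^2/121},\qquad \mathbb E\big(\hat\mu-\mu(P)\big)^2\le121/n. \tag{2}
$$

## 3 Model

There are $I\ge2$ independent items, each producing i.i.d. observations.

**Definition 3.1.** An *instance* is a tuple $\mathbf P=(P_1,\dots,P_I)$ with distinct values $\mu(P_i)$. A *rule of size $N$* maps $N$ observations per item, and possibly auxiliary randomness, to a ranking. Let $\mathcal E$ count the pairs that it orders wrongly. The *accuracy* of a rule $A$ is $\pi_e(A,\mathbf P)=\mathbb P(\mathcal E\le e)$.

A rule may ignore observations, so this covers adaptive sampling with a bounded budget. The next two definitions concern $I=2$, $e=0$ and CVaR, and there we write $\pi$ for $\pi_0$. An instance is regular if both its laws are.

**Definition 3.2.** An *algorithm* is a sequence of rules $A_N$ of size $N$, where $A_0$ is a coin toss. It is *$\epsilon$-monotone* if
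$$\pi(A_N,\mathbf P)\ge\pi(A_n,\mathbf P)-\epsilon$$
for all $0\le n<N$ and all regular instances. A rule *resolves $c$* if its accuracy is at least $0.9$ on every regular instance with $|\mu(P_1)-\mu(P_2)|\ge c$.

**Definition 3.3.** An *index rule* gives each item a real score $S(X_1,\dots,X_N,U)$, computed by the same function from that item's data and an independent seed $U$. It sorts the scores and breaks ties at random. It is a *monotone index rule* if $S$ is nonincreasing in each observed loss.

SAA is a monotone index rule. The quantitative lower bounds use only the following laws.

**Example 3.4.** For $(u,v)\in D:=[0.4,0.6]^2$, let $P_{(u,v)}$ put masses $1-u$, $u-v/3$ and $v/3$ on the points $-1$, $-1/2$ and $1$. These laws are regular, and each mass exceeds $1/8$. Increasing either parameter moves mass to the right. For CVaR, $g_t$ is decreasing on $(0,1/2]$ and affine in $1/t$ on $[1/2,1]$. Comparing $g_{1/2}$ with $g_1$ gives
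$$
\mu(P_{(u,v)})=1-\min\{v,\ (u+v)/2\}. \tag{3}
$$
In particular, $\mu$ is constant on the two rays leaving a diagonal point in the directions $(1,0)$ and $(-1,1)$.

**Example 3.5.** Exact monotonicity is possible for other satisficing measures. For two losses $X,Y$, put $W=1\{X\le0\}-1\{Y\le0\}$ or $W=X_-Y_+-X_+Y_-$. The sign of $\mathbb EW$ ranks them by success probability, or by the gain–loss ratio of Bernardo and Ledoit (2000), respectively. Turn each observed $W$ into a $\pm1$ vote with mean $W$ and take the majority, breaking ties at random. By Condorcet's jury theorem, the accuracy is nondecreasing and tends to one.

## 4 Batch learning

Let $\mathcal S\subset\mathcal P$ be the laws with a strictly positive $C^\infty$ density on $[-1,1]$. In this section $\mathcal C$ denotes either $\mathcal P$ with the total variation distance, or $\mathcal S$ with the $C^m$ distance for an arbitrary fixed $m$.

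Fix $P^\circ\in\mathcal S$ with $0<\mu(P^\circ)<1$. By (1), any law in $\mathcal S$ with enough mass near $-1$ qualifies. Fix an open set $\mathcal U\subset\mathcal C$ containing $P^\circ$, however small, and put
$$\Sigma=\{P\in\mathcal U:\mu(P)=\mu(P^\circ)\}.$$
A *polynomial of degree at most $d$* is a function $f(P)=\int h\,dP^{\otimes d}$ with $h$ bounded and measurable.

**Proposition 4.1.** A polynomial that vanishes on $\Sigma$ vanishes on all of $\mathcal C$.

*Proof.* See Appendix I. ∎

This is false for level sets of an expectation, whose vanishing polynomials were described by Hoeffding (1977). The proof uses the fact that $\mu$ ignores the shape of a law below a threshold, and that this threshold moves along $\Sigma$.

**Theorem 4.2.** Let $A$ and $B$ be rules of any sizes, and let $e\ge0$. If $\pi_e(B,\mathbf P)\ge\pi_e(A,\mathbf P)$ on every instance in $\mathcal U^I$, then equality holds on every instance in $\mathcal C^I$.

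*Proof.* For a ranking $\sigma$, let $F_\sigma(\mathbf P)$ be the probability that the output of $B$ is within $e$ inversions of $\sigma$, minus the same probability for $A$. This is a polynomial in each $P_i$. Every output is within $e$ inversions of equally many rankings, so $\sum_\sigma F_\sigma=0$.

Put $\lambda=1-\mu(P^\circ)$ and let $R$ be the uniform law on $[-1,1]$. Since $\ell(s)\ge s$, we have $g_t(R)\ge1$ for all $t$. For $P\in\Sigma$, the function $\xi\mapsto\min_tg_t((1-\xi)P+\xi R)$ is continuous on $[0,1)$. It equals $\lambda$ at zero and is at least $(1-\xi)\lambda+\xi$. Small mixtures therefore attain every value of $\mu$ slightly below $1-\lambda$.

It follows that each tuple in $\Sigma^I$ is a limit of instances in $\mathcal U^I$ with any prescribed true ranking $\sigma$. By hypothesis and continuity, $F_\sigma\ge0$ on $\Sigma^I$ for every $\sigma$. These functions sum to zero, so they all vanish on $\Sigma^I$. Applying Proposition 4.1 to one coordinate at a time shows that they vanish on $\mathcal C^I$. ∎

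**Corollary 4.3.** Let $0\le e<\binom I2$.

(i) Every rule is admissible among rules of all finite sizes.

(ii) A rule that beats a uniformly random ranking on some instance in $\mathcal C^I$ is worse than a random ranking on some instance in $\mathcal U^I$.

(iii) Let $A_N$ have size $N$, with accuracy tending to one on every instance in $\mathcal U^I$. For each $n$ and all sufficiently large $N$, some instance in $\mathcal U^I$ has $\pi_e(A_N,\mathbf P)<\pi_e(A_n,\mathbf P)$.

*Proof.* Parts (i) and (ii) follow directly from Theorem 4.2. For (iii), every true ranking occurs among the instances in $(\mathcal U\cap\mathcal S)^I$, and these instances have the same null sets. No output is within $e$ inversions of every ranking, so $A_n$ has accuracy below one on one of them. For large $N$, the rule $A_N$ is more accurate there. By Theorem 4.2, it is less accurate on another instance. ∎

## 5 Online learning

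Exact monotonicity is impossible, so we now allow drops of size $\epsilon$. Throughout this section there are two items, the measure is the CVaR one, $0<\epsilon\le10^{-3}$ and $0<c\le1/500$. We have not optimized the constants.

### 5.1 Algorithms

The first algorithm withholds its opinion when the two estimates are close.

> **Algorithm 1: Comparison with an indifference zone**
>
> **Step 1.** At time $N$, find $k$ with $16^k\le N<16^{k+1}$. Compute $\hat\mu_1,\hat\mu_2$ from the first $16^k$ observations.
>
> **Step 2.** Set $w_k=4^{-k}\sqrt{242\log(8/\epsilon)}$.
>
> **Step 3.** If $|\hat\mu_1-\hat\mu_2|>2w_k$, sort the estimates. Otherwise toss a coin.

The second consists of monotone index rules. It rounds each estimate at random and reuses the rounding variable to break ties. The reuse makes the advantage of a small lead quadratic in that lead.

> **Algorithm 2: Rounded index**
>
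> **Step 1.** At time $N$, find $k$ with $36^k\le N<36^{k+1}$. Compute $\hat\mu_1,\hat\mu_2$ from the first $36^k$ observations.
>
> **Step 2.** Set $w_k=22\cdot6^{-k}\sqrt{2/\epsilon}$ and draw independent $U_1,U_2$ uniformly from $[0,1)$.
>
> **Step 3.** Sort the scores $S_i=\lfloor\hat\mu_i/w_k+U_i\rfloor+U_i$.

### 5.2 Main results

**Theorem 5.1.** (i) Let $B$ have size $N$ and resolve $c$. Let $A$ have size $n\le\min\{N,\ 1/(1000c^2)\}$. Then, on some regular instance,
$$\pi(B,\mathbf P)\le\pi(A,\mathbf P)-0.08\,e^{-1400Nc^2}.$$

(ii) Algorithm 1 is $\epsilon$-monotone. At every time $N\ge1$ it resolves $C\sqrt{\log(1/\epsilon)/N}$, where $C$ is an absolute constant.

Consequently, the least time at which an $\epsilon$-monotone algorithm can resolve $c$ is $\Theta(c^{-2}\log(1/\epsilon))$.

*Proof.* See Appendix II. ∎

The next result applies to any estimator that attains, uniformly, the rate stated in Theorem 5.3 of Huang (2018). By (2), it applies to SAA.

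**Corollary 5.2.** Suppose that $\mathbb E(R_N-\mu(P))^2\le L/N$ for all regular $P$, where $L\ge1$, and rank the items by $R_N$. Let $N\ge10^7L$ and $n\le N/(40000L)$. On some regular instance, the accuracy at time $N$ is below that at time $n$ by at least a positive constant depending only on $L$.

*Proof.* By Markov's inequality, the rule at time $N$ resolves $c=\sqrt{40L/N}$. Apply Theorem 5.1(i). ∎

For monotone index rules the unavoidable drop is polynomial in $1/(Nc^2)$, rather than exponentially small.

**Theorem 5.3.** There are absolute constants $\kappa,C>0$ with the following properties.

(i) If a monotone index rule of size $N$ resolves $c$, then on some regular instance its accuracy is at most
$$\frac12-\frac{\kappa}{Nc^2}.$$

(ii) Algorithm 2 is $\epsilon$-monotone, and at every time $N\ge1$ it resolves $C/\sqrt{\epsilon N}$.

Consequently, the least time at which an $\epsilon$-monotone algorithm made of monotone index rules can resolve $c$ is $\Theta(c^{-2}\epsilon^{-1})$.

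*Proof.* See Appendix III. ∎

Part (i) also bounds the inversion number for many items. For even $I$, take $I/2$ slight perturbations of each of the two laws in that instance. Pairs within a group are inverted with probability arbitrarily close to $1/2$. The expected number of inversions therefore exceeds that of a random ranking by at least $\kappa I^2/(8Nc^2)$.

Both requirements in Definition 3.3 are needed for the polynomial price. Algorithm 1 is monotone in the data, although it does not sort by an index.

An index that is not monotone can imitate Algorithm 1, in the manner of the nontransitive dice of Steinhaus and Trybuła (1959). Put $j=\lfloor\hat\mu/w\rfloor$. Use the score $j$ if $j$ is even, and $j\pm3/2$ with a fair sign if $j$ is odd. Equal or adjacent values of $j$ give a coin toss. A larger $j$ wins with probability at least $1/2$, and a lead of three always wins. With checkpoints $64^k$ and $w=2\cdot8^{-k}\sqrt{242\log(8/\epsilon)}$, the proof of Theorem 5.1(ii) applies to this rule.

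## 6 Numerical example

The drop for SAA can be evaluated in closed form. Under CVaR, take
$$P=\tfrac34\delta_{-1}+\tfrac14\delta_1,\qquad Q=\tfrac12\delta_{-1}+\tfrac13\delta_{-1/2}+\tfrac16\delta_1 .$$
Both laws have $\mu=1/2$. By the central limit theorem, the scaled error in $1-\hat\mu$ converges to $Z$ for $P$ and to $\min(Z_1,Z_2)$ for $Q$. Here $Z,Z_1,Z_2$ are centered Gaussians with variances $3/4$, $5/4$ and $1/2$. The variable $Z$ is independent of the other two, and $\operatorname{Cov}(Z_1,Z_2)=3/4$.

The correlation of $Z_1-Z$ and $Z_2-Z$ is $3/\sqrt{10}$. The probability of ranking $P$ first therefore tends to
$$\mathbb P(Z<Z_1,\ Z<Z_2)=\frac12-\frac{\arctan(1/3)}{2\pi}\approx0.449 .$$
For each large $N$, a sufficiently small improvement of $P$ thus gives an instance on which SAA is correct less than 45% of the time.

## 7 Conclusion

In Huang's model, more data improve the error bounds but cannot improve ranking accuracy on all instances at once. For two regular outcomes under CVaR, keeping the drops below $\epsilon$ costs a factor of order $\log(1/\epsilon)$ in sample size. Insisting on a single monotone index raises this factor to order $1/\epsilon$. The quantitative lower bounds use three-point laws. The size of the unavoidable drop for smooth densities, and for divergences other than that of CVaR, is not determined here.

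## Appendix I

**Proof of Proposition 4.1.** Put $\lambda=1-\mu(P^\circ)$ and define
$$H_P(t)=\int\ell(x+t)\,dP(x)-\lambda t,\qquad V(P)=\min_{0\le t\le1}H_P(t).$$
By Lemma 2.2, a law with $P(X>0)>0$ has $\mu(P)=1-\lambda$ exactly when $V(P)=0$. A *direction* is a smooth function $\chi$ on $[-1,1]$ with integral zero, identified with the signed measure $\chi(x)dx$.

*Step 1: local structure.* Let $P\in\Sigma\cap\mathcal S$. Its density is positive and $\ell'$ jumps at zero, so $H_P'(t)=\mathbb E_P\ell'(X+t)-\lambda$ is continuous and strictly increasing on $[0,1]$. Also $H_P(0)>0$ and $H'_P(1)\ge1-\lambda>0$. Hence $H_P$ has a unique minimizer $t(P)\in(0,1)$.

If $P'\to P$ in total variation, then $H_{P'}\to H_P$ uniformly. Thus $V$ is continuous, and all minimizers of $H_{P'}$ tend to $t(P)$. This has two consequences.

(a) Fix $\delta>0$. If $P'$ and $P''$ are close enough to $P$ and agree on $[-t(P)-\delta,1]$, then $V(P')=V(P'')$.

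Indeed, $H_{P'}$ and $H_{P''}$ agree for $t\le t(P)+\delta$, and both are minimized there.

(b) Let $\chi$ be a direction with $\int\ell(x+t(P))\chi(x)dx>0$. For each $\delta>0$, every $P'$ close enough to $P$ satisfies $V(P'+s\chi)=0$ for some $|s|<\delta$.

Indeed, for $s<0$ we have $V(P+s\chi)\le H_{P+s\chi}(t(P))<0$. For small $s>0$, a minimizer $t_s$ is near $t(P)$, so
$$V(P+s\chi)=H_P(t_s)+s\int\ell(x+t_s)\chi(x)dx>0.$$
Continuity of $V$ and the intermediate value theorem give (b).

*Step 2: the threshold takes infinitely many values.* Write $t^\circ=t(P^\circ)$. The functions $1$, $\ell(x+t^\circ)$ and $\ell'(x+t^\circ)$ are linearly independent in $L^2[-1,1]$, since the third has a jump and the second is continuous and nonconstant. We can therefore choose directions $\chi$ and $\psi$ whose integrals against the last two functions are $(1,0)$ and $(0,1)$, respectively.

By (b), for small $a\ne0$ there are numbers $s(a)\to0$ such that
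$$P^a=P^\circ+a\psi+s(a)\chi\in\Sigma\cap\mathcal S.$$
Since $H'_{P^a}(t^\circ)=a\neq0$, we have $t(P^a)\ne t^\circ$. But $t(P^a)\to t^\circ$ as $a\to0$. Hence $t(\cdot)$ takes infinitely many values on $\Sigma\cap\mathcal S$.

*Step 3: lowering the degree.* Let $f$ have degree at most $d$ and vanish on $\Sigma$. Choose $P_0,\dots,P_d\in\Sigma\cap\mathcal S$ with thresholds $t_0<\dots<t_d$. For $1\le j\le d$, choose a nonzero smooth $b_j\ge0$ with compact support in $(-t_j,-t_{j-1})$, and put $\chi_j=-b_j'$. Integration by parts gives
$$\int\ell(x+t_j)\chi_j(x)dx=\int\ell'(x+t_j)b_j(x)dx>0. \tag{4}$$
Let $\partial_j$ denote differentiation in the direction $\chi_j$. It lowers the degree of a polynomial by one. Define
$$f_k=\partial_{k+1}\cdots\partial_df\qquad(0\le k\le d).$$
Then $f_d=f$ and $f_0$ is constant.

Fix $k$ and $Q\in\mathcal C$. For sufficiently small $a\ge0$ and $|s_j|$, the measure
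$$P'=(1-a)P_k+aQ+\sum_js_j\chi_j$$
is a law in $\mathcal U$. The directions $\chi_j$ with $j>k$ are supported strictly to the left of $-t_k$. By (a), if $V(P')=0$, then all small moves in these directions stay in $\Sigma$, where $f$ vanishes. Differentiating gives
$$V(P')=0\ \Longrightarrow\ f_k(P')=0. \tag{5}$$

*Step 4: induction.* By (5), $f_0(P_0)=0$, so $f_0\equiv0$. Suppose that $f_{k-1}=\partial_kf_k$ vanishes on $\mathcal C$, and let $Q\in\mathcal C$.

By (4) and (b), for each small $a\geq0$ there is a small $s$ with $V((1-a)P_k+aQ+s\chi_k)=0$. By (5), $f_k$ vanishes at that law. Since $f_k$ is constant in the direction $\chi_k$, it follows that $f_k((1-a)P_k+aQ)=0$.

This expression is an ordinary polynomial in $a$, so it also vanishes at $a=1$. Thus $f_k$ vanishes on $\mathcal C$. The case $k=d$ is the proposition. ∎

## Appendix II

**Proof of Theorem 5.1(i).** In Example 3.4 put $Q=P_{(1/2,1/2)}$ and $P^s=P_{(1/2-s,1/2)}$. The masses of $P^s$ are $1/2+s$, $1/3-s$ and $1/6$. By (3), $\mu(P^s)-\mu(Q)=s_+/2$.

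The chi-square divergence of $P^{2c}$ from $Q$ is $20c^2$. By Pinsker's inequality, their $n$-fold products are within total variation distance $\sqrt{10nc^2}\le0.1$. The data laws of the instances $(P^{2c},Q)$ and $(Q,P^{2c})$ are therefore within $0.2$. Their true rankings are opposite, so

$$\text{every rule of size at most } 1/(1000c^2)\text{ has accuracy at most }0.6\text{ on one of them.} \tag{6}$$

Place the two items in the order that (6) provides for $A$. Let $f(s)$ be the probability that $B$ ranks $P^s$ above $Q$, minus that probability for $A$. Then $f(2c)\ge0.3$.

Let $\beta$ be the supremum of $\pi(A,\mathbf P)-\pi(B,\mathbf P)$ over regular instances. For $-0.1\le s\le0$ the items are tied. Moving $Q$ slightly along the diagonal of $D$ breaks the tie in either direction. By continuity, $|f(s)|\le\beta$ on this interval.

The function $f$ is a sum over sequences of $N$ observations from $P^s$. Each term is the probability of the sequence times a coefficient in $[-1,1]$. For complex $z=x+iy$ with $|x|\le1/12$, the bound $|a+iy|\le a+y^2/(2a)$ for $a>0$ gives
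$$|f(z)|\le\big(|\tfrac12+z|+|\tfrac13-z|+\tfrac16\big)^N\le e^{4Ny^2}.$$

Put $R=2c/(\cosh\frac12-1)<15.7c$, and consider $z=R(\cosh\zeta-1)$ on the strip $0\le\operatorname{Re}\zeta\le1$. There $|x|\le40c\le1/12$ and $|y|\le18.5c$, so $|f(z)|\le e^{1400Nc^2}$. The left edge of the strip maps into $[-0.1,0]$, and $\zeta=1/2$ maps to $2c$. Hadamard's three-lines theorem now yields
$$0.09\le f(2c)^2\le\beta\,e^{1400Nc^2}.$$
This proves (i). Taking $A$ to be the coin toss shows that an $\epsilon$-monotone algorithm needs $N\ge\log(0.08/\epsilon)/(1400c^2)$. ∎

**Proof of Theorem 5.1(ii).** By symmetry let $\Delta=\mu(P_1)-\mu(P_2)>0$. By (2), at stage $k$ the estimated difference is within $w_k$ of $\Delta$, except with probability $\epsilon/2$. The accuracy at stage $k$ is therefore

- always at least $1/2-\epsilon/2$;
- at most $1/2+\epsilon/2$ if $\Delta\le w_k$;
- at least $1-\epsilon/2$ if $\Delta>3w_k$.

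Let $k<k'$. If $\Delta\le w_k$, the first two facts bound the drop from stage $k$ to stage $k'$ by $\epsilon$. Otherwise $\Delta>3w_{k'}$, and the third fact applies at stage $k'$. The first fact also covers the comparison with $A_0$. Finally, stage $k$ resolves $4w_k\le16\sqrt{242\log(8/\epsilon)/N}$. ∎

## Appendix III

The lower bound rests on an inequality for winning probabilities. For independent real random variables put
$$\Gamma(Z,Z')=\mathbb P(Z>Z')+\tfrac12\mathbb P(Z=Z')-\tfrac12 .$$

**Lemma III.1.** If $Z_0,Z_1,Z_2$ are stochastically increasing in this order, then
$$\sqrt{\Gamma(Z_2,Z_0)}\le\sqrt{\Gamma(Z_2,Z_1)}+\sqrt{\Gamma(Z_1,Z_0)}.$$

*Proof.* Let $G$ be the average of the three distribution functions. Replace $Z_i$ by $G(Z_i-)+W_i\,(G(Z_i)-G(Z_i-))$, with independent $W_i$ uniform on $[0,1]$. This preserves the stochastic order and the values of $\Gamma$. The new distribution functions $F_0\ge F_1\ge F_2$ average to the uniform one, so they are Lipschitz. Writing $\Gamma_{ij}=\Gamma(Z_i,Z_j)$, we have
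$$\Gamma_{ij}=\int(F_j-F_i)\,dF_i=\int(F_j-F_i)\,dF_j .$$

For $\theta>0$ put $T=(F_1-F_2)-\theta(F_0-F_1)$. It vanishes at both ends of $[0,1]$, so $\int T_+\,dT=0$. Since $dT=(1+\theta)dF_1-dF_2-\theta\,dF_0$ and $T_+\le F_1-F_2$, this gives
$$\theta\int T_+\,dF_0\le(1+\theta)\int T_+\,dF_1\le(1+\theta)\Gamma_{21}.$$
Integrating $F_0-F_2\le(1+\theta)(F_0-F_1)+T_+$ against $dF_0$, we obtain
$$\Gamma_{20}\le(1+\theta)\Gamma_{10}+(1+\theta^{-1})\Gamma_{21}.$$
Take the infimum over $\theta$. ∎

**Proof of Theorem 5.3(i).** Let $Z_P$ be minus the score of an item with law $P$. Put $K(P,Q)=\Gamma(Z_P,Z_Q)$, which is the probability of ranking $Q$ above $P$, minus $1/2$. The variable $Z_P$ increases stochastically with $P$.

Let $1/2-\beta$ be the infimum of the accuracy over regular instances. As in Appendix II, $|K(P,Q)|\le\beta$ for tied laws with parameters in the interior of $D$.

Set $r=1/(1000\sqrt N)$ and define
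$$o_j=(\tfrac12+jr,\ \tfrac12+jr),\qquad Q_j=P_{o_j},\qquad m_j=K(Q_{j+1},Q_j)\ge0 .$$
We bound each $m_j$ in terms of $\beta$ and then combine these bounds by Lemma III.1.

*Step 1: derivatives with nonnegative coefficients.* Fix $j$ with $(|j|+4)r<0.1$. Write $o=o_j$ and put
$$f(x)=K(P_x,Q_j),\qquad B_k=\{x:\|x-o\|_\infty\le kr\},\qquad M=\max\{\beta,m_{j-4},\dots,m_{j+3}\}.$$
The function $f$ is nondecreasing in both coordinates. On $B_4$ it lies between $-K(Q_j,Q_{j-4})$ and $K(Q_{j+4},Q_j)$. Lemma III.1 gives $|f|\le16M$ there.

Because the score is monotone, $f(x)=\mathbb E_{P_x}\varphi(X_1,\dots,X_N)$ with $\varphi$ nondecreasing in each argument. Each partial derivative $h_i=\partial f/\partial x_i$ is a positive multiple of a sum of expected increments of $\varphi$. It is therefore a nonnegative combination of monomials of degree $N-1$ in the three masses.

Each mass $p$ is affine in $x$ and exceeds $1/8$ on $D$. For $x\pm y\in D$,
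$$\frac{p(x)^2}{p(x+y)p(x-y)}=1+\frac{(\nabla p\cdot y)^2}{p(x+y)p(x-y)}\le e^{114\|y\|_\infty^2}.$$
Apply this to each monomial and use the Cauchy–Schwarz inequality. For $\|y\|_\infty\le2r$ we get
$$h_i(x)^2\le2\,h_i(x+y)\,h_i(x-y). \tag{7}$$

*Step 2: a derivative that is small at one point is small nearby.* By (7), $h_i(x)\le h_i(x+y)+h_i(x-y)$. Let $\mathbf e_i$ be the $i$th unit vector, and integrate over $y=s\mathbf e_i$ with $0\le s\le r$. For $x\in B_3$ this gives
$$r\,h_i(x)\le f(x+r\mathbf e_i)-f(x-r\mathbf e_i)\le32M.$$
If $x,x'\in B_1$, then $2x-x'\in B_3$. Using (7) again,
$$r\,h_i(x)\le8\sqrt{M\,r\,h_i(x')}\qquad(x,x'\in B_1). \tag{8}$$

*Step 3: the two tied directions.* We have $f(o)=0$. By (3), $|f|\le\beta$ at $o+(r,0)$ and at $o+(-r,r)$.

The mean value theorem on the first segment gives a point of $B_1$ with $rh_1\le\beta$. By (8), $rh_1\le8\sqrt{\beta M}$ throughout $B_1$.

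On the second segment it gives a point with $r(h_2-h_1)\le\beta$, and there $rh_2\le9\sqrt{\beta M}$. By (8), $rh_2\le24\beta^{1/4}M^{3/4}$ throughout $B_1$.

Integrating along the diagonal and using the weighted arithmetic–geometric mean inequality,
$$m_j=f(o+(r,r))\le32\,\beta^{1/4}M^{3/4}\le2^{18}\beta+\tfrac34M. \tag{9}$$

*Step 4: iteration.* The rule resolves $c$, so (6) gives $N>1/(1000c^2)$ and hence $c>r$. Put $J=\lceil c/r\rceil$ and $k_0=\lfloor20\sqrt N\rfloor$. Then
$$J\le2000c\sqrt N\le4\sqrt N,\qquad (J+4k_0+1)r<0.1 .$$
For $0\le k\le k_0$, let $M_k$ be the maximum of $\beta$ and the numbers $m_j$ with $|j|\le J+4k$. By (9), $M_k\le2^{18}\beta+\frac34M_{k+1}$ for $k<k_0$. Since $M_{k_0}\le1$,
$$M_0\le2^{20}\beta+(3/4)^{k_0}.$$

The laws $Q_0$ and $Q_J$ have gap $Jr\ge c$. By Lemma III.1,
$$0.4\le K(Q_J,Q_0)\le J^2M_0\le2^{20}J^2\beta+16N(3/4)^{19\sqrt N}.$$
The last term is below $0.1$ for every $N\ge1$. Therefore
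$$\beta\ge\frac{0.3}{2^{22}\cdot10^6\,Nc^2},$$
which proves (i). Comparison with $A_0$ gives the lower bound of order $c^{-2}\epsilon^{-1}$ on the sample size. ∎

**Proof of Theorem 5.3(ii).** Let $1/2+\Psi(x,y)$ be the probability that $\lfloor x+U\rfloor+U$ exceeds $\lfloor y+U'\rfloor+U'$, for independent uniform $U,U'$. The function $\Psi$ is antisymmetric and nondecreasing in $x$.

Let $x\ge y$. The first score always wins if $U>U'$. If $U<U'$, it wins exactly when both seeds lie in one interval $[n-x,n-y)$ with $n$ an integer.

When $x-y\le1$, these intervals meet $[0,1)$ in at most two pieces, of total length $x-y$. The value of $\Psi$ is half the sum of their squared lengths. When $x-y\ge2$, one interval covers $[0,1)$. Thus, for $z=x-y\ge0$,
$$\tfrac14\min(z,1)^2\le\Psi(x,y)\le\tfrac12z^2,\qquad \Psi(x,y)=\tfrac12\ \text{ if }z\ge2. \tag{10}$$

Let $\Delta=\mu(P_1)-\mu(P_2)>0$. At stage $k$, write $(\hat\mu_1-\hat\mu_2)/w_k=\delta_k+\xi$ with $\delta_k=\Delta/w_k$. By (2), $\mathbb E\xi^2\le\epsilon/2$. Let $1/2+a_k$ be the accuracy at this stage. The upper bound in (10) gives
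$$a_k\le\delta_k^2+\epsilon/2 .$$

If $|\xi|\le\delta_k/2$, then $\Psi\ge\min(\delta_k,2)^2/16$. Otherwise $\Psi\ge-\xi^2/2$ and $\delta_k^2/16\le\xi^2/4$. In both cases $\Psi\ge\min(\delta_k,2)^2/16-\xi^2$. If $\delta_k\ge3$, we also have $\Psi=1/2$ whenever $|\xi|\le1$. Taking expectations,
$$a_k\ge\begin{cases}\delta_k^2/36-\epsilon/2,&\delta_k<3,\\[2pt] 1/2-\epsilon/2,&\delta_k\ge3.\end{cases}$$

For $k'>k$ we have $\delta_{k'}\ge6\delta_k$, so $a_{k'}\ge a_k-\epsilon$ in either case. Also $a_k\ge-\epsilon/2$, which covers the comparison with $A_0$. Finally, stage $k$ resolves $3w_k\le561/\sqrt{\epsilon N}$. ∎
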